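\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\bPhi}{\overline\Phi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{A transition of the extremal sets for deviations from the mean in powers of a graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the $n$-th Cartesian power of a fixed finite connected graph carrying a probability measure of full support. For $n\to\infty$ and $x$ of order $\sqrt n$ we find the first two terms of
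$$
D_n(x)=\sup_{f\in\F}\mu\{f-\E f\geq x\},
$$
where $\F$ is the class of $1$-Lipschitz functions. We do the same for the vertex isoperimetric problem in the central limit range. The second term involves the largest third moment of a centered $1$-Lipschitz function of maximal variance on the graph. To this accuracy, a single ordering of the points supplies the extremal sets if and only if that moment vanishes. Otherwise the extremal sets change shape when their measure passes $0.200\ldots$, a number which does not depend on the graph. On odd discrete tori they are close to balls below this measure and to complements of balls above it.
\end{abstract}

\section{Introduction}

We begin with the known description of the Lipschitz functions which deviate most from their mean. Let $\F$ be the class of integrable $1$-Lipschitz functions on a probability metric space $(V,d,\mu)$ and put
$$
D(x)=\sup_{f\in\F}\mu\{f-\E f\geq x\}.
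$$
Dzindzalieta \cite{Dz}, extending a Gaussian result of Bobkov \cite{Bo03}, showed that only the functions $-d(A,\cdot)$ need to be considered. For finite $V$ and $x>0$ this reads
\begin{equation}\label{red}
D(x)=\max\{\mu(A):\ A\neq\emptyset,\ \E\, d(A,\cdot)\geq x\},
\end{equation}
with $\max\emptyset=0$. Indeed, if $A=\{f-\E f\geq x\}$ is not empty, then $f-\E f\geq x-d(A,\cdot)$, and we integrate. For the converse take $f=-d(A,\cdot)$. We call the maximizers in \eqref{red} \emph{extremal sets}.

Write $A^h=\{u:d(A,u)\leq h\}$. A space is \emph{isoperimetric} if for each $t$ the problem
\begin{equation}\label{iso}
\text{minimize }\mu(A^h)\text{ subject to }\mu(A)\geq t
\end{equation}
has a solution common to all $h$. The main theorem of \cite{Dz} says that in such a space these solutions are extremal sets. In its discrete applications the space is a product of graphs, and the extremal sets are initial segments of one ordering of the points.

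\bigskip

Our aim is to find how far this description extends to powers of an arbitrary graph, where no exact solution of \eqref{iso} is available. Fix a finite connected graph with vertex set $V$, $|V|\geq2$, path metric $d$, and a probability measure $\mu$ which is positive at every vertex. We equip $V^n$ with the metric $\sum_i d(u_i,v_i)$ and the product measure, again denoted by $d$ and $\mu$. Its deviation function is $D_n$.

Let $\sigma^2$ be the largest variance of a $1$-Lipschitz function on $V$. This is the spread constant of Alon, Boppana and Spencer \cite{ABS}. Let $\cE=-\cE$ be the set of $1$-Lipschitz functions with mean $0$ and variance $\sigma^2$. For $g\in\cE$ the edges along which $g$ changes by exactly $1$ form a connected spanning subgraph. Otherwise we could shift $g$ slightly up or down on one component, and one of the two shifts would increase the variance. So $\cE$ is finite, and each $g\in\cE$ is, up to an additive constant, integer valued with span $1$. Put
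$$
a(g)=\frac{\E g^3}{6\sigma^2},\qquad \alpha=\max_{g\in\cE}a(g)\geq0,\qquad \cE_\pm=\{g\in\cE:a(g)=\pm\alpha\}.
$$
Throughout, $\delta=1/(\sigma\sqrt n)$. For $\g=(g_1,\dots,g_n)\in\cE^n$ let
$$
S_\g(u)=\delta\sum_{i=1}^n g_i(u_i),\qquad a(\g)=\frac1n\sum_{i=1}^n a(g_i).
$$
Let $\varphi$ and $\Phi=1-\bPhi$ be the standard normal density and distribution function.

The closest earlier result for general $V^n$ is in \cite{ABS}. For $t=1/2$ and $\sqrt n\ll h\ll n$, the minimum in \eqref{iso} is $1-\exp(-(1+o(1))h^2\delta^2/2)$. The authors asked whether sublevel sets of $\sum_i g(u_i)$, $g\in\cE$, are exactly optimal, and Yancey \cite{Ya} gave a counterexample. A leading term cannot decide between the members of $\cE$, since they all have the same variance. We therefore compute the next term, first for \eqref{iso}.

\begin{theorem}\label{thiso}
Fix $R>0$. Uniformly over $|z|\leq R$ and integers $1\leq h\leq R\sqrt n$, with $y=z+h\delta$,
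$$
\min\{\mu(A^h):A\subset V^n,\ \mu(A)\geq\Phi(z)\}
=\Phi\bigl(y-\alpha\delta\,|y^2-z^2|+o(h/n)\bigr).
$$
\end{theorem}

For the deviation from the mean we need two functions,
\begin{align*}
\psi(z)&=\int_z^\infty\bPhi(y)\,dy=\varphi(z)-z\bPhi(z),\\
H(z)&=\int_z^\infty(y^2-z^2)\varphi(y)\,dy=z\varphi(z)+(1-z^2)\bPhi(z).
\end{align*}
The first is a decreasing bijection of $\R$ onto $(0,\infty)$. The second satisfies $H'(z)=-2z\bPhi(z)$, $H(-\infty)=-\infty$ and $H(\infty)=0$. It therefore has a single zero $z_*$, where it changes from negative to positive. Numerically,
$$
z_*\approx-0.840,\qquad \Phi(z_*)\approx0.200,\qquad \psi(z_*)\approx0.952 .
$$
Call a sequence of nonempty sets $A_n\subset V^n$ \emph{nearly extremal at $z$} if, for $x_n=\sigma\sqrt n\,\psi(z)$,
$$
\E\, d(A_n,\cdot)\geq x_n,\qquad \mu(A_n)\geq D_n(x_n)-o(n^{-1/2}).
$$
This includes the exact extremal sets. We can now state the main theorem.

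\begin{theorem}\label{thmain}
Uniformly for $z$ in compact subsets of $\R$,
\begin{gather}
\max_{\mu(A)\geq\Phi(z)}\E\, d(A,\cdot)=\sigma\sqrt n\,\psi(z)+\tfrac12\bPhi(z)+\alpha|H(z)|+o(1),\label{M}\\
D_n\bigl(\sigma\sqrt n\,\psi(z)\bigr)=\Phi(z)+\frac{\varphi(z)}{\sigma\sqrt n}\left(\frac12+\alpha\frac{|H(z)|}{\bPhi(z)}\right)+o(n^{-1/2}).\label{D}
\end{gather}
If $A_n$ is nearly extremal at $z\neq z_*$, then $\mu(A_n\triangle\{S_\g\leq z\})\to0$ for suitable $\g=\g(n)$, where $\g\in\cE_-^n$ if $z<z_*$ and $\g\in\cE_+^n$ if $z>z_*$.
\end{theorem}

This gives the limit of the description by one ordering.

\begin{theorem}\label{thdich}
\emph{(i)} If $\alpha=0$, there are orderings of the spaces $V^n$ whose initial segments attain the asymptotics of Theorem~\ref{thiso} and include a nearly extremal sequence at every $z$.

\emph{(ii)} If $\alpha>0$, then $V^n$ is not isoperimetric for any sufficiently large $n$. Moreover, if $A_n$ and $A_n'$ are nearly extremal at $z<z_*$ and at $z'>z_*$ respectively, then $\liminf\mu(A_n\setminus A_n')>0$. Hence they are not initial segments of a common ordering when $n$ is large.
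\end{theorem}

All odd tori fall under (ii), see Section~\ref{seccor}. The results are asymptotic, and we do not identify the extremal sets point by point.

The proof begins with an induction on the dimension, in the spirit of Bollob\'as and Leader \cite{BL91} and of Bobkov \cite{Bo97}. By itself the induction does not give the second term, because it allows the function used in one coordinate to depend on the other coordinates. We remove this freedom by showing that a set with small boundary is close to some $\{S_\g\leq z\}$. We then repeat the induction with that $\g$ fixed. The idea of recognizing a half-space from its first-order projections is taken from \cite{MORS}. For stability theorems in Gauss space and in the cube see \cite{MN,KL}.

\section{The boundary of one set}

Below $n$ is large and may be restricted to a subsequence. Sets and vectors $\g$ may depend on $n$. Constants depend on $(V,d,\mu)$ and on parameters declared fixed. The symbol $\Ot(s)$ denotes a quantity of absolute value at most $Cs(\log n)^C$. The coordinates $X_1,\dots,X_n$ are independent with law $\mu$, and $\|\cdot\|$ is the norm of $L_2(V,\mu)$. We write
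$$
\partial A=A^1\setminus A,\qquad \zeta(A)=\Phi^{-1}(\mu(A)),\qquad I=\varphi\circ\Phi^{-1},
$$
with $I(0)=I(1)=0$ and $\partial\emptyset=\emptyset$.

For $t:V\to\R$ let $\nabla t(v)=\max_{w\sim v}(t(w)-t(v))_+$. Following a shortest path from a minimum of $t$ to a maximum, we see that
\begin{equation}\label{osc}
\max t-\min t\leq L\,\E\nabla t,\qquad L=\diam V/\min_v\mu(v).
\end{equation}
Let $A\subset V^{m+1}$ have sections $A_v\subset V^m$, and put $t(v)=\mu(A_v)$ and $b(v)=\mu(\partial A_v)$. The section of $A^1$ at $v$ contains $(A_v)^1$ and every $A_w$ with $w\sim v$. Therefore
\begin{equation}\label{slice}
\mu(\partial A)\geq\E\max(b,\nabla t).
\end{equation}

For $0\leq m\leq n$ put $\delta_m=\sigma^{-1}(m+n^{1/4})^{-1/2}$. Then
\begin{equation}\label{dm}
\delta_m=O(n^{-1/8}),\quad \delta_{m+1}=\delta_m-\tfrac12\sigma^2\delta_m^3+O(\delta_m^5),\quad \delta_n=\delta+o(\delta^2).
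\end{equation}
Our lower bounds for the boundary in $V^m$ will have the form
$$
U_{m,r}(\Phi(z))=\varphi(z)\bigl(\delta_m+\delta_m^2(r(z)-z/2)\bigr),\qquad U_{m,r}(0)=U_{m,r}(1)=0,
$$
where $r$ is a polynomial. Let $\cA r=r''-zr'-r$. The following lemma is the induction step.

\begin{lemma}\label{step}
Let $0\leq m<n$. Let $r$ and $r_+$ be polynomials of degree at most $2$ such that the coefficients of $r$ and of $(r_+-r)/\delta_m^2$ are bounded by a fixed constant. For $t:V\to[0,1]$ with mean $\bar t=\Phi(z)$ put
$$
\Delta=\E\max\bigl(U_{m,r}(t),\nabla t\bigr)-U_{m+1,r_+}(\bar t).
$$
If $|z|\leq\log n$ and the function $q=(t-\bar t)/(\delta_mI(\bar t))$ satisfies $\max|q|\leq2L$, then
\begin{equation}\label{stepineq}
\Delta\geq I(\bar t)\,\delta_m^4\left(\frac{\sigma^2}2\cA r(z)+\frac z3\,\E q^3-\frac{r_+(z)-r(z)}{\delta_m^2}-\Ot(\delta_m)\right).
\end{equation}
In all other cases $\Delta\geq-n^{-10}$.
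\end{lemma}

\begin{proof}
Write $\eta=\delta_m$, $U=U_{m,r}$, $I=I(\bar t)$ and $p=r-z/2$. If $|z|>\log n$, then $U_{m+1,r_+}(\bar t)\leq n^{-10}$. If $|z|\leq\log n$ and $\max|q|>2L$, then \eqref{osc} gives $\E\nabla t\geq2\eta I\geq U_{m+1,r_+}(\bar t)$. This proves the last assertion.

In the remaining case, $\Phi^{-1}(s)=z+O(\eta)$ and $I(s)=(1+\Ot(\eta))I$ for $\min t\leq s\leq\max t$. For a polynomial $P$, the first two derivatives of $s\mapsto I(s)P(\Phi^{-1}(s))$ at $\bar t$ are $P'-zP$ and $\cA P/I$. Its $k$-th derivative at $s$ is a polynomial in $\Phi^{-1}(s)$ divided by $I(s)^{k-1}$. In particular $I'''(\bar t)=-z/I^2$. Taylor's formula gives
\begin{align}
U(t(v))&=\eta I\bigl(1+\eta(p-zq(v))+\Ot(\eta^2)\bigr),\label{T1}\\
\E U(t)-U(\bar t)&=\eta^3I\Bigl(-\tfrac12(1-\eta\cA p)\,\E q^2-\tfrac16\eta z\,\E q^3+\Ot(\eta^2)\Bigr),\label{T2}
\end{align}
where the polynomials are evaluated at $z$.

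Let $e=\max_v(\nabla t(v)-U(t(v)))_+/(\eta I)$. Then $0\leq e\leq4L$ and
\begin{equation}\label{gain}
\E\max(U(t),\nabla t)\geq\E U(t)+e\,\eta I\min_v\mu(v).
\end{equation}
For adjacent $v,w$, by \eqref{T1} the difference $s=q(w)-q(v)$ is at most $1+\eta(p-zq(v))+e+\Ot(\eta^2)$. Consider $\tilde q=q+\eta zq^2/2$. We have
$$
\tilde q(w)-\tilde q(v)=s\bigl(1+\eta zq(v)+\eta zs/2\bigr)\leq1+\eta r+2e+\Ot(\eta^2),
$$
because the middle expression increases in $s$ for $|s|\leq4L+2$. This bounds the Lipschitz constant of $\tilde q$. By the definition of $\sigma$,
$$
\E q^2+\eta z\,\E q^3\leq\Var\tilde q\leq\sigma^2(1+2\eta r)+O(e)+\Ot(\eta^2).
$$
We insert this in \eqref{T2} and use $\frac12\cA p-r=\frac12\cA r-p$. The resulting loss $O(e\eta^3I)$ is covered by the gain in \eqref{gain}. Hence
\begin{multline*}
\E\max(U(t),\nabla t)-U(\bar t)\\
\geq I\Bigl(-\tfrac12\sigma^2\eta^3+\eta^4\bigl(\tfrac12\sigma^2\cA r-\sigma^2p+\tfrac13z\,\E q^3\bigr)-\Ot(\eta^5)\Bigr).
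\end{multline*}
On the other hand, by \eqref{dm},
$$
U_{m+1,r_+}(\bar t)-U(\bar t)=I\bigl(-\tfrac12\sigma^2\eta^3-\sigma^2\eta^4p+\eta^2(r_+-r)+\Ot(\eta^5)\bigr).
$$
Subtraction gives \eqref{stepineq}.
\end{proof}

We first get a bound whose error has the right order. Put $B=(2L)^3/\sigma^2$ and $r^0(z)=-B(5+z^2)$.

\begin{proposition}\label{rough}
For $0\leq m\leq n$ and $A\subset V^m$ we have
$$
\mu(\partial A)\geq U_{m,r^0}(\mu(A))-mn^{-10}.
$$
\end{proposition}

\begin{proof}
For $m=0$ both sides vanish. Take $r=r_+=r^0$ in Lemma~\ref{step}. Since $\cA r^0=3B(1+z^2)$ and $|\E q^3|\leq B\sigma^2$, the right side of \eqref{stepineq} is positive. So $\Delta\geq-n^{-10}$ in all cases, and \eqref{slice} completes the induction.
\end{proof}

We record two consequences:
\begin{align}
\mu(\partial A)&\geq\frac{I(\mu(A))}{\sigma\sqrt m}-\frac Cn&&(A\subset V^m,\ n/2\leq m\leq n),\label{r1}\\
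\zeta(A^1)-\zeta(A)&\geq\delta-C_1\delta^2(1+\zeta(A)^2)&&(A\subset V^n,\ |\zeta(A)|\leq2\sqrt{\log n}).\label{r2}
\end{align}
For the first, note that $(1+z^2)\varphi(z)$ is bounded. For the second, in the stated range we have $n^{-9}\leq\delta^2\varphi(z)$, and $\Phi(z+s)-\Phi(z)\leq\varphi(z)(s+2|z|\delta^2)$ for $0\leq s\leq\delta$.

Next we describe the sets of nearly minimal boundary.

\begin{proposition}\label{stab}
Let $A\subset V^n$ satisfy $\zeta(A)\to z\in\R$ and $\mu(\partial A)\leq(1+o(1))\delta\varphi(z)$. Then $\mu(A\triangle\{S_\g\leq z\})\to0$ for some $\g\in\cE^n$.
\end{proposition}

\begin{proof}
Put $t=\mu(A)$, $I=I(t)$ and
$$
q_i(v)=\frac{\Prob(A\mid X_i=v)-t}{\delta I},\qquad
W=\sum_i\Var\Prob(A\mid X_i)=\frac{I^2}{\sigma^2n}\sum_i\|q_i\|^2 .
$$

\emph{Step 1: $W\geq I^2-o(1)$.} Fix a small $\eta>0$ and $0<\varepsilon<\eta^2/2$, and let $N=\lfloor\varepsilon n\rfloor$. The constants $C$ in this step do not depend on $\eta$ or $\varepsilon$. Reveal the coordinates in an independent, uniformly random order. After $j$ steps, let $t_j$ be the measure of the remaining section of $A$ in $V^{n-j}$, and let $b_j$ be the measure of its boundary. Then $t_j$ is a martingale. By \eqref{slice} and \eqref{osc}, $b_j$ is a nonnegative supermartingale and $|t_{j+1}-t_j|\leq Lb_j$.

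A given set of $k$ coordinates is revealed by time $N$ with probability at most $\varepsilon^k$. The orthogonal (Hoeffding) decomposition of $\mathbf 1_A$ therefore gives
\begin{equation}\label{hoef}
\E(t_N-t)^2\leq\varepsilon W+\varepsilon^2\leq2\varepsilon .
\end{equation}
Let $\tau$ be the smaller of $N$ and the first $j$ with $|t_j-t|\geq\eta$. Optional stopping and \eqref{r1} give
$$
I+o(1)\geq b_0/\delta\geq\E\bigl[I(t_\tau)(1+\tau/(2n))\bigr]-o(1).
$$
By \eqref{hoef} and Doob's inequality, with probability at least $1-2\varepsilon/\eta^2$ we have $\tau=N$ and $|t_\tau-t|<\eta$. Hence
$$
I-\E I(t_\tau)\geq\tfrac12\varepsilon(I-C\eta)(1-2\varepsilon/\eta^2)-o(1).
$$
Further, $\Prob(\max_jLb_j>\eta)\leq Lb_0/\eta\to0$, so $|t_\tau-t|\leq2\eta$ with probability $1-o(1)$. Since $\E t_\tau=t$ and $I''=-1/I$, Taylor's formula and \eqref{hoef} give
$$
I-\E I(t_\tau)\leq\Bigl(\frac1{2I}+C\eta\Bigr)(\varepsilon W+\varepsilon^2)+o(1).
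$$
Compare the last two displays and divide by $\varepsilon$. The claim follows on letting $n\to\infty$, then $\varepsilon\to0$, then $\eta\to0$.

\emph{Step 2: most $q_i$ are close to $\cE$.} Let $\nu_i$ be the law of $X_i$ conditioned on $\partial A$. For adjacent $v,w$,
$$
q_i(w)-q_i(v)\leq\frac{\Prob(\partial A\mid X_i=v)}{\delta I}\leq(1+o(1))\frac{\nu_i(v)}{\mu(v)} .
$$
In particular the centered functions $q_i$ are uniformly bounded. By superadditivity, the relative entropies of the $\nu_i$ with respect to $\mu$ have sum at most $\log(1/\mu(\partial A))$. This is $O(\log n)$ by \eqref{r1}. Pinsker's inequality shows that $\max_v\nu_i(v)/\mu(v)\leq1+n^{-1/4}$ for all but $o(n)$ indices. For these indices $q_i$ is $(1+o(1))$-Lipschitz, and so $\|q_i\|^2\leq\sigma^2+o(1)$.

By Step 1 the average of $\|q_i\|^2$ is at least $\sigma^2-o(1)$. Thus all but $o(n)$ of the $q_i$ are $(1+o(1))$-Lipschitz with variance $\sigma^2+o(1)$. By compactness there is $\g\in\cE^n$ with $n^{-1}\sum_i\|q_i+g_i\|\to0$.

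\emph{Step 3.} Let $S=S_\g$ and $A'=\{S\leq z\}$. By Step 2,
$$
\E S\mathbf 1_A=\delta^2I\sum_i\E g_iq_i\to-\varphi(z).
$$
The variable $S$ has variance $1$ and is asymptotically normal, so $\E S\mathbf 1_{A'}\to-\varphi(z)$ and $\mu(A')\to\Phi(z)$. Therefore
$$
\E|S-z|\mathbf 1_{A\triangle A'}=\E(S-z)(\mathbf 1_A-\mathbf 1_{A'})\to0 .
$$
Since $\limsup\Prob(|S-z|\leq\eta)\leq\eta$ for every $\eta>0$, we get $\mu(A\triangle A')\to0$.
\end{proof}

Although the approximation in Proposition~\ref{stab} comes with no rate, it suffices to bound the second term of the boundary sharply.

\begin{proposition}\label{sharp}
Let $z\in\R$, $\g\in\cE^n$ and $\mu(A\triangle\{S_\g\leq z\})\to0$. Then
$$
\zeta(A^1)-\zeta(A)\geq\delta-2\delta^2a(\g)z-o(\delta^2).
$$
\end{proposition}

\begin{proof}
Fix $0<\varepsilon<1$ and put $M=\lceil\varepsilon n\rceil$, $N=n-M$. Define $t_j$ and $b_j$ as before, but reveal the coordinates in their natural order. Let $\E_j$ be the expectation given $X_1,\dots,X_j$. For $0\leq j<N$ put
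$$
\rho_j=\E_j\bigl(t_{j+1}-t_j+\delta_{n-j-1}I(t_j)g_{j+1}(X_{j+1})\bigr)^2 .
$$
We first show that
\begin{equation}\label{rho}
\sum_{j<N}\E\rho_j\to0 .
\end{equation}
Let $F(s,y)=\Phi((z-y)/\sqrt{1-s})$, $\xi_i=\delta g_i(X_i)$ and $T_j=F(j/n,\xi_1+\dots+\xi_j)$. By the Berry--Esseen theorem, $T_j$ differs from $\E_j\mathbf 1\{S_\g\leq z\}$ by $O(n^{-1/2})$ for $j\leq N$. So $\max_{j\leq N}\E(t_j-T_j)^2\to0$. For $0\leq s\leq1-\varepsilon$ the function $F$ has bounded derivatives and $F_s+F_{yy}/2=0$. Hence
$$
T_{j+1}-T_j=-\frac{I(T_j)\,g_{j+1}(X_{j+1})}{\sigma\sqrt{n-j}}+\tfrac12F_{yy}\cdot(\xi_{j+1}^2-1/n)+O(n^{-3/2}),
$$
with $F_{yy}$ taken at $(j/n,\xi_1+\dots+\xi_j)$. The middle terms are martingale differences of size $O(1/n)$. It follows that
$$
\sum_{j<N}\left(t_{j+1}-t_j+\frac{I(T_j)\,g_{j+1}(X_{j+1})}{\sigma\sqrt{n-j}}\right)\to0\quad\text{in }L_2 .
$$
The summands are orthogonal, so the sum of their second moments tends to $0$. Uniformly in $j<N$ we have $\E(I(T_j)-I(t_j))^2\to0$ and $\delta_{n-j-1}\sigma\sqrt{n-j}\to1$. This proves \eqref{rho}.

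For $M\leq m\leq n$ put $K_m=\sum_{i=n-m+1}^{N}\E g_i^3$, $\theta_m=\delta_m/\delta_M$ and
$$
r_m(y)=-\tfrac13\delta_m^2K_m\,y-B\bigl(6\theta_m+\theta_m^3(y^2-1)\bigr).
$$
These polynomials have bounded coefficients, and $r_M=r^0$. The polynomials $1$, $y$, $y^2-1$ are eigenfunctions of $\cA$ with eigenvalues $-1$, $-2$, $-3$. So \eqref{dm} gives, coefficient by coefficient,
$$
\frac{r_{m+1}-r_m}{\delta_m^2}=\frac{\sigma^2}2\cA r_m-\frac y3\,\E g_{n-m}^3+O(\delta_m^2).
$$
Given $X_1,\dots,X_j$, apply Lemma~\ref{step} with $m=n-j-1$, $r=r_m$ and $r_+=r_{m+1}$ to $t_{j+1}$, viewed as a function of $X_{j+1}$. Denote the quantity $\Delta$ by $\Delta_j$. When \eqref{stepineq} applies, its bracket equals
$$
\tfrac13y\,(\E q^3+\E g_{j+1}^3)-\Ot(\delta),\qquad y=\Phi^{-1}(t_j).
$$
Here $q$ is bounded, so $|\E q^3+\E g_{j+1}^3|\leq C\|q+g_{j+1}\|^{1/2}$. Also $|y|I(t_j)\leq CI(t_j)^{1/2}$ and $\rho_j=\delta_m^2I(t_j)^2\|q+g_{j+1}\|^2$. Thus in every case
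$$
\Delta_j\geq-e_j,\qquad e_j=Cn^{-2}(n\rho_j)^{1/4}+n^{-9/4}.
$$
Let $d_j=(U_{n-j,r_{n-j}}(t_j)-b_j)_+$. By \eqref{slice}, $d_j\leq\E_jd_{j+1}+e_j$, and by Proposition~\ref{rough}, $d_N\leq n^{-9}$. H\"older's inequality and \eqref{rho} now give
$$
d_0\leq n^{-9}+n^{-5/4}+\frac Cn\Bigl(\sum_{j<N}\E\rho_j\Bigr)^{1/4}=o(1/n).
$$
That is, $\mu(\partial A)\geq U_{n,r_n}(\mu(A))-o(1/n)$. For $y=\zeta(A)$, which tends to $z$, we have $r_n(y)=-2a(\g)z+O(\sqrt\varepsilon)+o(1)$, with a constant independent of $\varepsilon$. As $\varepsilon$ is arbitrary,
$$
\mu(\partial A)\geq\varphi(y)\bigl(\delta-\delta^2(2a(\g)z+y/2)-o(\delta^2)\bigr).
$$
It remains to use $\Phi(y+s)-\Phi(y)=\varphi(y)(s-ys^2/2)+O(s^3)$.
\end{proof}

\section{Enlargements and proofs of the theorems}

The enlargements of a set are nested. By the next lemma, they cannot use different values of $a(\g)$.

\begin{lemma}\label{nest}
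Fix $z,z'\in\R$. If $\g,\g'\in\cE^n$ and $\mu\{S_\g\leq z,\ S_{\g'}>z'\}\to0$, then $a(\g)-a(\g')\to0$.
\end{lemma}

\begin{proof}
Along a subsequence on which $\E S_\g S_{\g'}\to\rho$, the pair $(S_\g,S_{\g'})$ converges in law to a standard Gaussian pair with correlation $\rho$. For $-1\leq\rho<1$ this law gives positive mass to $(-\infty,z)\times(z',\infty)$. Hence $\rho=1$. Therefore $n^{-1}\sum_i\|g_i-g_i'\|^2=\sigma^2\E(S_\g-S_{\g'})^2\to0$, which implies the claim.
\end{proof}

Put $\Lambda(z)=\psi(z)/\delta+\bPhi(z)/2$. For bounded $z$ and $s$, the trapezoidal rule and Taylor's formula give
\begin{equation}\label{Lam}
\sum_{h\geq0}\bPhi(z+h\delta)=\Lambda(z)+O(\delta),\qquad \Lambda(z+s\delta)=\Lambda(z)-s\bPhi(z)+O(\delta).
\end{equation}

\begin{proposition}\label{all}
Let $A\subset V^n$ and $\zeta(A)\to z\in\R$. Write $z_h=\zeta(A^h)$ and $y_h=z_0+h\delta$. Along a subsequence, one of the following holds.

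\emph{(a)} There is $\g\in\cE^n$ such that $\mu(A\triangle\{S_\g\leq z\})\to0$ and
\begin{align}
z_h&\geq y_h-\delta a(\g)(y_h^2-z_0^2)-o(h\delta^2),\label{a1}\\
\E\, d(A,\cdot)&\leq\Lambda(z_0)+a(\g)H(z)+o(1).\label{a2}
\end{align}
The first bound is uniform in $1\leq h\leq R/\delta$ for each fixed $R$.

\emph{(b)} For each fixed $R$ there is $c>0$ such that $z_h\geq y_h+ch\delta^{3/2}$ for large $n$ and $1\leq h\leq R/\delta$. Moreover $\E\, d(A,\cdot)-\Lambda(z_0)\to-\infty$.
\end{proposition}

\begin{proof}
Call $h\geq0$ \emph{tight} if $z_h<\infty$ and $z_{h+1}-z_h\leq\delta+\delta^{3/2}$. Let $k\leq\infty$ be the first tight index. Then $z_h\geq y_h+h\delta^{3/2}$ for $h\leq k$. After passing to a subsequence, either $k=\infty$, or $z_k-z_0\geq c_0>0$, or $z_k\to z$.

If $k=\infty$, the bound for $z_h$ in (b) holds. If $z_k-z_0\geq c_0$, then
$$
z_k-y_k\geq\max(k\delta^{3/2},c_0-k\delta)\geq c_0\delta^{1/2}/2 .
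$$
For $k<h\leq R/\delta$, either $z_h\geq y_h+1$, or $z_k,\dots,z_h$ are bounded and \eqref{r2} gives $z_h-y_h\geq z_k-y_k-O(\delta)$. So the bound for $z_h$ in (b) holds again.

Suppose now that $z_k\to z$. Apply Proposition~\ref{stab} to $A^k$ to obtain $\g$. Since $\mu(A^k\setminus A)\to0$, we have $\mu(A\triangle\{S_\g\leq z\})\to0$. We claim that, uniformly over those $h$ for which $z_h$ lies in a fixed bounded interval,
\begin{equation}\label{incr}
z_{h+1}-z_h\geq\delta-2\delta^2a(\g)z_h-o(\delta^2).
\end{equation}
If not, then along a subsequence \eqref{incr} fails by a fixed multiple of $\delta^2$ at indices $h=h(n)$ with $z_h\to z'$. These indices are tight, so Proposition~\ref{stab} gives $\g'$ with $\mu(A^h\triangle\{S_{\g'}\leq z'\})\to0$. As $A\subset A^h$, Lemma~\ref{nest} shows that $a(\g')-a(\g)\to0$. This contradicts Proposition~\ref{sharp} for $A^h$.

Fix $\eta>0$ and let $w_h=y_h-\delta a(\g)(y_h^2-z_0^2)-\eta h\delta^2$. Then $w_0=z_0$ and
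$$
w_{h+1}-w_h=\delta-2\delta^2a(\g)y_h-\eta\delta^2+O(\delta^3).
$$
We prove $z_h\geq w_h$ for $h\leq R/\delta$ by induction. If $z_h\geq w_h+2\delta$, then $z_{h+1}\geq z_h\geq w_{h+1}$. Otherwise $z_h=y_h+O(\delta)$, and \eqref{incr} gives $z_{h+1}-z_h\geq w_{h+1}-w_h$. This proves \eqref{a1}.

It remains to estimate $\E\, d(A,\cdot)=\sum_{h\geq0}\bPhi(z_h)$ in both cases. Repeat the last induction, using \eqref{r2} and the sequence $w_h=y_h-2C_1\delta^2\sum_{j<h}(1+y_j^2)$. As long as $y_h\leq2\sqrt{\log n}-1$, it gives $z_h\geq y_h-C\delta(1+|y_h|^3)$, and hence
\begin{equation}\label{tail}
\bPhi(z_h)-\bPhi(y_h)\leq C\delta(1+|y_h|^3)\varphi(y_h).
\end{equation}
For all later $h$, monotonicity gives $\bPhi(z_h)\leq n^{-2+o(1)}$. At most $n\diam V$ terms are nonzero, so these later terms have sum $o(1)$.

In case (a), by \eqref{a1} the sum of $\bPhi(z_h)-\bPhi(y_h)$ over $h\leq R/\delta$ is at most
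$$
a(\g)\int_z^{z+R}(y^2-z^2)\varphi(y)\,dy+o(1).
$$
By \eqref{tail}, the remaining sum is at most $C\int_{z+R}^\infty(1+|y|^3)\varphi(y)\,dy+o(1)$. Letting $R\to\infty$ and using \eqref{Lam}, we get \eqref{a2}. In case (b) the sum over $h\leq1/\delta$ is at most $-c'\delta^{-1/2}$ for some $c'>0$, and the remaining sum is bounded above.
\end{proof}

We now construct sets which attain these bounds. A few spare coordinates are used to adjust the measure.

\begin{proposition}\label{constr}
For each $g\in\cE$ there is an ordering of $V^n$ with the following property. For bounded $z$ there is an initial segment $A$ with $\mu(A)\geq\Phi(z)$ such that
\begin{align*}
\zeta(A^h)&\leq y-\delta a(g)(y^2-z^2)+o(h\delta^2),\qquad y=z+h\delta,\\
\E\, d(A,\cdot)&\geq\Lambda(z)+a(g)H(z)-o(1).
\end{align*}
For each fixed $R$ the errors are uniform in $|z|\leq R$ and $1\leq h\leq R/\delta$.
\end{proposition}

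\begin{proof}
Let $m=n-\lceil\log^2n\rceil$ and $a=a(g)$. Fix $v_0\in V$ and put $T(u)=\sum_{i\leq m}(g(u_i)-g(v_0))$, an integer. Order the points by the value of $T$, then by a fixed ordering of $(u_{m+1},\dots,u_n)$, and then arbitrarily. A block of points which agree in the first two criteria has measure at most $n^{-10}$. Let $A$ be the shortest initial segment made of whole blocks with $\mu(A)\geq\Phi(z)$. Then $\zeta(A)=z+O(n^{-10})$, and for some integer $k$ and some $E\subset V^{n-m}$,
$$
A=\{Y\leq k\},\qquad Y=T+\mathbf 1\{(u_{m+1},\dots,u_n)\notin E\}.
$$
The function $Y$ is $1$-Lipschitz, so $A^h\subset\{Y\leq k+h\}$.

The summands of $T$ are independent, identically distributed, bounded and integer valued with span $1$. For such sums the local Edgeworth expansion \cite[Chapter VII, Theorem 13]{Pe} gives, uniformly in $j\in\Z$,
$$
\Prob(T=j)=\frac{\varphi(x)}{\sigma\sqrt m}\left(1+\frac{\E g^3\,(x^3-3x)}{6\sigma^3\sqrt m}\right)+O(m^{-3/2}),\qquad x=\frac{j-\E T}{\sigma\sqrt m}.
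$$
Put $F(x)=\Phi(x)-\delta a(x^2-1)\varphi(x)$ and $x_j=\delta(j+\frac12-\E Y)$. We average the expansion over the independent indicator $Y-T$. The linear Taylor term cancels, and we obtain
$$
\Prob(Y=j)=\delta F'(x_j-\delta/2)+\Ot(\delta^3)=F(x_j)-F(x_{j-1})+\Ot(\delta^3).
$$
By Hoeffding's inequality the values $j$ with $|x_j|>\log n$ have total probability $O(n^{-10})$. Summing over the other values gives $\Prob(Y\leq j)=F(x_j)+\Ot(\delta^2)$.

On bounded intervals $\Phi^{-1}(F(x))=x-\delta a(x^2-1)+O(\delta^2)$, and the remainder has derivative $O(\delta^2)$. So for bounded $x_j$ the numbers $\zeta_j=\Phi^{-1}(\Prob(Y\leq j))$ satisfy
$$
\zeta_j=x_j-\delta a(x_j^2-1)+\Ot(\delta^2),\qquad \zeta_{j+1}-\zeta_j=\delta-2\delta^2ax_j+\Ot(\delta^3).
$$
In particular $x_k=z+\delta a(z^2-1)+\Ot(\delta^2)$. Summing the increments from $k$ to $k+h-1$ gives the first assertion. Finally, by \eqref{Lam} and the identity $\int_z^\infty(y^2-1)\varphi(y)\,dy=z\varphi(z)$,
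\begin{align*}
\E\, d(A,\cdot)\geq\sum_{j\geq k}\Prob(Y>j)&=\Lambda(x_k)+az\varphi(z)+o(1)\\
&=\Lambda(z)+aH(z)+o(1).\qedhere
\end{align*}
\end{proof}

In the three proofs below it suffices to treat convergent sequences of values $z$, and we may pass to subsequences. Removing points from a set decreases its enlargements. So when bounding sets with $\mu(A)\geq\Phi(z)$ we may assume $\zeta(A)=z+O(n^{-10})$.

\begin{proof}[Proof of Theorem~\ref{thiso}]
For the upper bound apply Proposition~\ref{constr} with $g\in\cE_+$ if $y^2\geq z^2$, and with $g\in\cE_-$ otherwise. The lower bound holds in both cases of Proposition~\ref{all}, because $|a(\g)|\leq\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmain}]
The same two propositions give \eqref{M}, with $g$ chosen according to the sign of $H(z)$. Let $\beta=\frac12+\alpha|H(z)|/\bPhi(z)$. By \eqref{M} and \eqref{Lam}, for bounded $s$,
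$$
\max_{\mu(A)\geq\Phi(z+s\delta)}\E\, d(A,\cdot)=\sigma\sqrt n\,\psi(z)+(\beta-s)\bPhi(z)+o(1).
$$
Together with \eqref{red} this shows that $D_n(\sigma\sqrt n\,\psi(z))=\Phi(z+\beta\delta+o(\delta))$, which is \eqref{D}.

If $A_n$ is nearly extremal at $z$, then $\zeta(A_n)=z+\beta\delta+o(\delta)$, and so
$$
\E\, d(A_n,\cdot)\geq\psi(z)/\delta=\Lambda(\zeta(A_n))+\alpha|H(z)|+o(1).
$$
This excludes case (b) of Proposition~\ref{all}. In case (a) it gives $a(\g)H(z)\to\alpha|H(z)|$. Suppose $z>z_*$. Then $a(\g)\to\alpha$, and since $\cE$ is finite, all but $o(n)$ of the $g_i$ lie in $\cE_+$. Replacing the others by members of $\cE_+$ changes $S_\g$ by $o(1)$ in $L_2$. By asymptotic normality it changes $\{S_\g\leq z\}$ by a set of measure $o(1)$. The case $z<z_*$ is the same with $\cE_-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thdich}]
If $\alpha=0$, then $\cE_+=\cE_-=\cE$, and one ordering from Proposition~\ref{constr} serves throughout the last two proofs. Its segments at the levels $z+(\frac12-\eta_n)\delta$ are nearly extremal at $z$ if $\eta_n\downarrow0$ slowly enough. This proves (i).

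Let $\alpha>0$. Suppose that for infinitely many $n$ one set solves \eqref{iso} with $t=\Phi(-1)$ both for $h=1$ and for $h=\lceil3/\delta\rceil$. Theorem~\ref{thiso} excludes case (b) of Proposition~\ref{all}. Comparing that theorem with \eqref{a1}, we find $a(\g)\to-\alpha$ from the first value of $h$ and $a(\g)\to\alpha$ from the second. This is impossible.

Finally, suppose $\mu(A_n\setminus A_n')\to0$ along a subsequence. Theorem~\ref{thmain} then provides $\g\in\cE_-^n$ and $\g'\in\cE_+^n$ with $\mu\{S_\g\leq z,\ S_{\g'}>z'\}\to0$. This contradicts Lemma~\ref{nest}. Since $\mu(A_n)<\mu(A_n')$ for large $n$, neither set contains the other.
\end{proof}

\section{Non-isoperimetric spaces and corollaries}\label{seccor}

We now compute $\sigma$ and $\alpha$ for three familiar spaces and compare the outcome with what is known about \eqref{iso} there.

Our first example is the torus $\Z_k^n$, the power of a cycle of length $k$, with the uniform measure. For even $k$, Bollob\'as and Leader \cite{BL90} proved that balls are optimal in \eqref{iso}, and Riordan \cite{Ri} gave an optimal ordering. Corollary 4 of \cite{Dz} describes the extremal sets of the torus by an ordering and does not mention parity. The next result shows that the parity assumption of \cite{Ri} is needed there.

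\begin{corollary}\label{torus}
Fix an odd $k\geq3$. For $\Z_k^n$ with the graph distance and the uniform measure, Theorems~\ref{thiso} and~\ref{thmain} hold with
$$
\sigma^2=\frac{(k^2-1)(k^2+3)}{48k^2},\qquad \alpha=\frac{k^2-1}{4k(k^2+3)} .
$$
Up to sets of measure $o(1)$, nearly extremal sets at $z$ are balls if $z<z_*$ and complements of balls if $z>z_*$. For large $n$, no ordering of $\Z_k^n$ contains an extremal set for every $x>0$ with $D_n(x)>0$ among its initial segments.
\end{corollary}

\begin{proof}
Let $g\in\cE$, shifted so as to be integer valued. It takes every integer strictly between its minimum and its maximum at least twice. So the gaps $e_1,\dots,e_{k-1}$ between its $k$ sorted values are zeros and ones, with no two consecutive ones, and
$$
k^2\Var g=\sum_{r=1}^{k-1}\sum_{i=1}^{k-r}(e_i+\dots+e_{i+r-1})^2 .
$$
For even $r$ each bracket is at most $r/2$. For odd $r$ each bracket is at most $(r+1)/2$, and equality forces $e_i=1$. In that case $k-r$ is even, so the brackets split into consecutive pairs, and one member of each pair is at most $(r-1)/2$. The two alternating sequences attain all these bounds, and the terms with $r=2$ show that no other sequence does.

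Hence, after a shift and possibly a change of sign, $g$ has the law of $d(0,\cdot)$. If $v$ is its zero, then $g\leq d(v,\cdot)$, and equality of the laws gives $g=d(v,\cdot)$. Thus $\cE$ consists of the centered functions $\pm d(v,\cdot)$.

With $s=(k^2-1)/4$, the first three moments of $d(v,\cdot)$ are $s/k$, $s/3$ and $s^2/(2k)$. This gives the stated variance and the third central moment $-s^2/(2k^3)$. So $\cE_-$ consists of the centered distance functions, and $\{S_\g\leq z\}$ is a ball for $\g\in\cE_-^n$. For $\g\in\cE_+^n$ it is the complement of a ball. Now apply Theorems~\ref{thmain} and~\ref{thdich}.
\end{proof}

For the subgaussian constant of a cycle, the analogous description of the optimal functions was conjectured by Bobkov, Houdr\'e and Tetali \cite{BHT} and proved in \cite{Ya}.

\bigskip

The second example is $\{1,\dots,k\}^n$ with the Hamming distance and the uniform measure. Harper solved \eqref{iso} for $k=2$ in \cite{Ha66}. For larger alphabets nested solutions are known to fail in general, and in \cite{Ha99} he treated the continuous limit $k\to\infty$. Here $k$ is fixed and $n$ grows. The underlying graph is complete, so $\cE$ consists of the centered indicators of the sets of size $\lfloor k/2\rfloor$ or $\lceil k/2\rceil$. An indicator with mean $p$ has variance $p(1-p)$, and its centered version has $a(g)=(1-2p)/6$.

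\begin{corollary}
For the uniform Hamming space on a fixed alphabet of $k\geq2$ letters, Theorems~\ref{thiso}--\ref{thdich} hold with $\sigma^2=1/4$, $\alpha=0$ if $k$ is even, and with $\sigma^2=(k^2-1)/(4k^2)$, $\alpha=1/(6k)$ if $k$ is odd.
\end{corollary}

The last example is the cube $\{0,1\}^n$ with $\mu(1)=p$. Bollob\'as and Leader \cite{BL91} proved that Hamming balls about the origin are optimal among down-sets. Our theorems apply to all sets, and $\cE$ consists of the two functions $\pm(u-p)$.

\begin{corollary}
For the cube with a fixed bias $0<p<1/2$, Theorems~\ref{thiso}--\ref{thdich} hold with $\sigma^2=p(1-p)$ and $\alpha=(1-2p)/6$. Up to sets of measure $o(1)$, nearly extremal sets at $z$ are Hamming balls about $(1,\dots,1)$ if $z<z_*$ and Hamming balls about $(0,\dots,0)$ if $z>z_*$.
\end{corollary}

So the description of the extremal sets by one ordering, which is exact for the uniform cube \cite{Dz}, fails in high dimensions under every fixed nonzero bias.

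\end{document}
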